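\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}

\newcommand{\calT}{\mathcal{T}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\emd}{\mathrm{EMD}}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\begin{document}

\title{On the Optimal Running Time of $t$-Closeness Anonymization\\ over Fixed Alphabets under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A table with $m$ quasi-identifiers over $q$ symbols has at most $q^m$ distinct quasi-identifier vectors. Once cells may be suppressed, there are $(q+1)^m$ possible output patterns. Liang and Yuan showed that an optimal $t$-closeness partition can be found in time doubly exponential in $m$ and polynomial in the number $n$ of rows. We show that the number of output patterns is what limits improvements to their algorithm.

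Fix $q\geq 2$ and a rational $t$ with $0<t<1$. Under the Exponential Time Hypothesis (ETH), the problem cannot be solved in time $2^{(q+1)^m/m^{q+3}}n^{O(1)}$, even with seven sensitive values at equal distances. For any fixed number of sensitive values, we give an algorithm whose dependence on $m$ is $2^{O(m(q+1)^m)}$. Thus the base $q+1$ is optimal under ETH. The same construction gives, unconditionally, tables with at most $7q^m$ distinct rows whose optimal partitions all use $\Omega((q+1)^m/m^{q/2})$ distinct patterns. In contrast, base $q$ suffices for $k$-anonymity, and for $0$-closeness with a fixed number of sensitive values.
\end{abstract}

\section{Introduction}
A hospital that shares patient records cannot protect its patients merely by deleting their names. Attributes such as sex and age, called \emph{quasi-identifiers}, may suffice to find a person's record and read off a \emph{sensitive attribute} such as the diagnosis. A standard remedy is to divide the records into groups and, within each group, replace by `$\star$' every quasi-identifier on which the records disagree. All members of a group then display the same \emph{pattern}. Table~\ref{tab:example} gives an example with two groups.

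\begin{table}[h]
\centering
\begin{tabular}{|c|c|c||c|}
\hline
Sex & Smoker & Over 50 & Disease\\
\hline
F & no & no & Flu\\
F & no & no & Flu\\
F & no & yes & Asthma\\
M & yes & yes & Flu\\
F & yes & yes & Asthma\\
M & yes & no & Asthma\\
\hline
\end{tabular}
\qquad
\begin{tabular}{|c|c|c||c|}
\hline
Sex & Smoker & Over 50 & Disease\\
\hline
F & no & $\star$ & Flu\\
F & no & $\star$ & Flu\\
F & no & $\star$ & Asthma\\
\hline
$\star$ & yes & $\star$ & Flu\\
$\star$ & yes & $\star$ & Asthma\\
$\star$ & yes & $\star$ & Asthma\\
\hline
\end{tabular}
\caption{A table with three binary quasi-identifiers, and a $(1/6)$-closeness partition of it.}\label{tab:example}
\end{table}

A privacy principle specifies which groups are acceptable. Under \emph{$k$-anonymity} \cite{Sweeney}, a group needs at least $k$ members. Under \emph{$t$-closeness} \cite{LLV}, its distribution of sensitive values must be within distance $t$ of that of the whole table. In Table~\ref{tab:example}, the frequency of flu is $1/2$ overall, and it is $2/3$ and $1/3$ in the two groups.

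\subsection{Anonymization with Few Attributes}
Following Meyerson and Williams \cite{MW}, we seek an acceptable partition with as few stars as possible. Liang and Yuan \cite{LY} proved that this is NP-hard for $t$-closeness, for every constant $0\leq t<1$. They also proved that the problem is fixed-parameter tractable in the number $m$ of quasi-identifiers and the size of the alphabet $\Sigma$. Their algorithm solves a mixed integer program with $N\leq 2(|\Sigma|+1)^{2m+1}$ variables in time $N^{O(N)}$ times a polynomial.

We will count the $q$ quasi-identifier symbols and the $s$ sensitive values separately, and usually regard both numbers as constants. Say that an algorithm has \emph{base} $\beta$ if its running time is $2^{\beta^m m^{O(1)}}$ times a polynomial in the input length. The program of \cite{LY} has up to $s(2q)^m$ integer variables, so that algorithm has base $2q$.

How small can the base be? The natural guess is $q$. A table is described by the multiplicities of its $sq^m$ possible rows, and one expects some optimal partition to have not many more groups than that. For $k$-anonymity this expectation is correct. We show that it fails for $t$-closeness.

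\subsection{Our Contributions}
Our main result is a lower bound (Theorem~\ref{thm:main}). Fix $q\geq 2$ and a rational $t\in(0,1)$. Unless the Exponential Time Hypothesis (ETH) fails, no algorithm finds an optimal $t$-closeness partition of an $n$-row table in time
\[
2^{(q+1)^m/m^{q+3}}\cdot n^{O(1)},
\]
even when there are only seven sensitive values, all at equal distances. We complement it with an algorithm of base $q+1$ (Theorem~\ref{thm:upper}). Hence, under ETH, the optimal base is exactly $q+1$ for every such $t$ and every fixed $s\geq 7$. For binary quasi-identifiers it is 3. In the notation of \cite{LY}, where one alphabet serves all attributes, it is $|\Sigma|+1$ for every fixed $|\Sigma|\geq 7$.

Two further results explain the source of this hardness.
\begin{itemize}
\item For the same $q$ and $t$, and without any complexity assumption, there are tables with seven sensitive values in which every optimal partition uses $\Omega((q+1)^m/m^{q/2})$ distinct patterns (Theorem~\ref{thm:example}). Optimal anonymization can therefore be forced to \emph{increase} the number of distinct rows by a factor exponential in $m$.
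\item The condition $t>0$ is needed. For fixed $q$ and $s$, both $0$-closeness and $k$-anonymity have optimal partitions with $O(mq^m)$ groups, and both have algorithms of base $q$ (Theorem~\ref{thm:zero}). Under ETH they are thus strictly easier than $t$-closeness with $s\geq 7$ and rational $t\in(0,1)$.
\end{itemize}

The difficulty in the lower bound is that a large share of the patterns must each carry a Boolean variable, although all groups obey one and the same condition on just seven counts. We exploit the fact that these counts are integers. If a value must make up a $\theta$ fraction of $A$ rows, then $\ceil{\theta A}$ rows with that value are needed. We choose a single $\theta$ that behaves like a different fraction at each of many scales. One sensitive value then enforces different divisibility conditions in different parts of the table. This lets the multiplicity of one row carry separate instructions for exponentially many patterns.

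Our tables have a number of rows that is doubly exponential in $m$. This is unavoidable in Theorem~\ref{thm:main}, since dynamic programming over the sub-multisets of the table solves the problem in $(n+1)^{O(sq^m)}$ steps.

\subsection{Related Work}
For $k$-anonymity, Blocki and Williams \cite{BW} gave an algorithm with running time $2^{O(k^2(2q)^m)}+O(nm)$. Bonizzoni et al.\ \cite{BDDP} achieved $O(2^{(q+1)^m}kmn^2)$ by guessing the set of output patterns, and Bredereck et al.\ \cite{BNNP} used the numbers of distinct input and output rows as parameters. Our bound for $k$-anonymity essentially combines the last two approaches and is included only for comparison. For exact $t$-closeness we know of no published improvement on the fixed-parameter algorithm of \cite{LY}, and of no doubly exponential lower bound.

The closest lower bounds concern integer cones. Goemans and Rothvoss \cite{GR} gave a point that needs exponentially many distinct generators from a polytope. Kowalik et al.\ \cite{KLMPS} turned this example into a doubly exponential lower bound under ETH. Analogous results are known for high-multiplicity bin packing \cite{JOP,JOPT}. We share with these works the plan of deriving hardness from solutions of large support. Their constructions use polytopes of growing dimension, whereas our privacy condition has dimension seven.

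Several of our tools are borrowed. Encoding constraints in the rounding errors of multiples of a few rationals goes back to Lagarias \cite{Lagarias}, and to Eisenbrand and Rothvoss \cite{ER} for one-sided rounding. We embed a formula in a host graph, as Marx \cite{Marx} does, using random paths in the spirit of Valiant \cite{Valiant}. The result for $t=0$ uses the exchange argument of Eisenbrand and Shmonin \cite{ES}.

\subsection{Paper Organization}
Definitions are collected in Section~\ref{sec:pre}. Section~\ref{sec:lower} proves the two lower bounds, and Section~\ref{sec:upper} gives the matching algorithm. Section~\ref{sec:zero} treats $k$-anonymity and $0$-closeness. Open questions appear in Section~\ref{sec:conclu}.

\section{Preliminaries}\label{sec:pre}
Write $[s]=\{1,\ldots,s\}$ and $\Lambda=\{0,1,\ldots,q-1\}$, where $q\geq 2$. A \emph{table} $\calT$ is a multiset of $n$ rows from $\Lambda^m\times[s]$. A row $(v,\sigma)$ consists of a quasi-identifier (QI) vector $v$ and a sensitive value $\sigma$. A \emph{partition} divides the rows into non-empty \emph{groups}.

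A \emph{pattern} is a vector in $(\Lambda\cup\{\star\})^m$. It \emph{covers} the QI vectors that agree with it outside its stars. The pattern of a group $G$ has a star in each column where the rows of $G$ are not all equal, and their common symbol elsewhere. The \emph{cost} of $G$ is $|G|$ times the number of stars in its pattern. The cost of a partition is the total cost of its groups.

\subsection{The Anonymization Problems}
Let $\prob(G)$ be the distribution of sensitive values in $G$, and let $\mu=\prob(\calT)$. The set $[s]$ carries a metric $d$ of diameter 1. A group $G$ is \emph{$t$-close} if the Earth-Mover Distance $\emd(\prob(G),\mu)$ is at most $t$. We use the standard dual form of this distance:
\begin{equation}\label{eq:dual}
\emd(\prob(G),\mu)=\max_{\varphi\in\Phi}\sum_{\sigma\in[s]}\varphi(\sigma)\bigl(\prob(G)[\sigma]-\mu_\sigma\bigr),
\end{equation}
where $\Phi$ is the polytope of all $\varphi\in\mathbb{R}^s$ with $\varphi(1)=0$ and $\varphi(\sigma)-\varphi(\tau)\leq d(\sigma,\tau)$ for all $\sigma,\tau$. In the \emph{equal-distance space}, $d(\sigma,\tau)=1$ whenever $\sigma\neq\tau$.

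\begin{fact}[\cite{LLV}]\label{fact:tv}
In the equal-distance space, $\emd(\prob(G),\mu)=\sum_{\sigma}\max\{0,\mu_\sigma-\prob(G)[\sigma]\}$.
\end{fact}
We call the term indexed by $\sigma$ the \emph{deficit} of $\sigma$ in $G$.

\begin{problem}
In \textsc{$t$-Closeness}, we are given a table and a metric, and seek a cheapest partition into $t$-close groups. In \textsc{$k$-Anonymity}, we are given a table and an integer $k\leq n$, and seek a cheapest partition into groups of size at least $k$.
\end{problem}
The metric and $t$ are rational, and $|I|$ denotes the input length. Our algorithms allow $t$ to be part of the input. For \textsc{$k$-Anonymity} we take $s=1$.

\subsection{The Exponential Time Hypothesis}
ETH states that, for some $\delta>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\delta N})$. By \cite{IPZ}, it implies that 3-SAT cannot be solved in time $2^{o(N)}$ even when $N$ counts both variables and clauses.

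An instance of \textsc{Exact-One} has $N$ Boolean variables and a family of \emph{constraints}. Each constraint is a set of two or three variables, and each variable lies in one, two or three constraints. The question is whether some assignment makes exactly one variable true in every constraint.

\begin{fact}\label{fact:eth}
Under ETH, \textsc{Exact-One} cannot be solved in time $2^{o(N)}$.
\end{fact}
This follows from the usual linear-size reduction. Replace a clause $l_1\vee l_2\vee l_3$ by the constraints $\{\neg l_1,a,b\}$, $\{b,l_2,c\}$, $\{c,d,\neg l_3\}$, with four new variables. Then replace each original variable by a chain $x_1,\bar x_1,x_2,\bar x_2,\ldots$ in which consecutive members form a constraint, and give each occurrence its own member of the chain.

\section{Lower Bounds}\label{sec:lower}
Throughout this section $q$ and $t$ are fixed, hidden constants may depend on them, and we work in the equal-distance space. Our goal is to prove the following two theorems.

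\begin{theorem}\label{thm:main}
Fix an integer $q\geq 2$ and a rational $t$ with $0<t<1$. Unless ETH fails, \textsc{$t$-Closeness} with $m$ QIs over $q$ symbols cannot be solved in time $2^{(q+1)^m/m^{q+3}}\cdot n^{O(1)}$, even in the equal-distance space with $s=7$.
\end{theorem}

\begin{theorem}\label{thm:example}
Fix an integer $q\geq 2$ and a rational $t$ with $0<t<1$. For every large enough $m$, there is a table with $m$ QIs over $q$ symbols and $s=7$ such that, in the equal-distance space, every optimal $t$-closeness partition has $\Omega((q+1)^m/m^{q/2})$ distinct patterns.
\end{theorem}

We first define a graph whose edges correspond to patterns. We then give three reductions, working backwards from \textsc{$t$-Closeness} to \textsc{Exact-One}.

\subsection{The Pattern Graph}
Let $h\geq 1$ and $m_0=(q+1)h$. For $\lambda\in\Lambda$, let $V_\lambda$ consist of the strings in $\Lambda^{m_0}$ that contain $\lambda$ exactly $2h$ times and every other symbol exactly $h$ times. Put $U=V_0$ and $W=V_1\cup\cdots\cup V_{q-1}$. The bipartite graph $H=(U\cup W,E)$ joins $u\in U$ to $w\in V_\lambda$ if $w$ is obtained from $u$ by changing $h$ zeros to $\lambda$.

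Let $\mathcal{G}$ be the group generated by the permutations of the positions and the permutations of the non-zero symbols. It acts on $H$ by automorphisms that preserve $U$ and $W$.

\begin{lemma}\label{lem:graph}
The graph $H$ has the following properties.
\begin{enumerate}
\item[(a)] $|E|=\Theta((q+1)^{m_0}/h^{q/2})$, and the maximum degree is $\Delta=(q-1)\binom{2h}{h}$.
\item[(b)] Any $u\in U$ and $w\in W$ are joined by a path with at most $\ell=6m_0+1$ edges.
\item[(c)] $\mathcal{G}$ is transitive on $E$. Under the stabilizer of any $u\in U$, the orbit of every edge has size at least $\binom{2h}{h}$.
\end{enumerate}
\end{lemma}
\begin{proof}
An edge is specified by a non-zero symbol $\lambda$ together with a pattern in which each of the $q+1$ symbols of $\Lambda\cup\{\star\}$ occurs $h$ times. Its ends are obtained by filling all stars with $0$ or with $\lambda$. Hence $\mathcal{G}$ is transitive on $E$, and $|E|=(q-1)\,m_0!/(h!)^{q+1}$. Stirling's formula gives the estimate in (a). The degrees are $\Delta$ in $U$ and $\binom{2h}{h}$ in $W$.

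For (b), suppose $u\in U$ has $0$ at position $i$ and $\lambda\neq 0$ at position $j$. Change a set $J\ni i$ of $h$ zeros to $\lambda$, and then change the positions in $(J\setminus\{i\})\cup\{j\}$ to $0$. These two steps in $H$ swap the entries at $i$ and $j$. Any transposition of entries takes at most three swaps of this kind. So any two vertices of $U$ are within distance $6m_0$, and (b) follows.

It remains to bound the orbits in (c). The stabilizer of $u$ permutes the $2h$ zero positions of $u$ arbitrarily. On these positions, the symbols of the pattern of an edge have multiplicities $k_0,\ldots,k_q\leq h$ with sum $2h$. Since $k!\leq(h!)^{k/h}$ for $0\leq k\leq h$, the number of distinct rearrangements is $(2h)!/\prod_i k_i!\geq\binom{2h}{h}$.
\end{proof}

The \emph{doubled graph} $H'$ has two copies $v^0,v^1$ of each vertex $v$ of $H$. It has four copies $e^{ij}=u^iw^j$, with $i,j\in\{0,1\}$, of each edge $e=uw$. Its two sides are denoted by $U'$ and $W'$.

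We identify the vertices of $H'$ with QI vectors of length
\[
m=m_0+2q.
\]
For $v\in V_\lambda$, the vector $v^i$ is the string $v$ followed by a \emph{tag}. The tag is a $0/1$ vector indexed by $\Lambda\times\{0,1\}$ whose only 1 is at $(\lambda,i)$.

\begin{lemma}\label{lem:geometry}
A vertex of $U'$ and a vertex of $W'$ differ in at least $h+2$ columns, with equality exactly when they are adjacent. In that case their pattern covers no other vertex of $H'$. The all-ones vector differs from every vertex of $H'$ in at least $h+3$ columns.
\end{lemma}
\begin{proof}
Let $u\in U$ and $w\in V_\lambda$ with $\lambda\neq 0$. The tags of $u^i$ and $w^j$ differ in two columns. As $u$ has $h$ more zeros than $w$, the two strings differ in at least $h$ positions. If they differ in exactly $h$, the symbol counts show that they are adjacent.

In that case, a vertex covered by their pattern has the tag of $u^i$ or of $w^j$. Its string thus lies in $V_0$ or $V_\lambda$, respectively, which forces the $h$ starred positions to be all $0$ or all $\lambda$. So the vertex is $u^i$ or $w^j$. Finally, every vertex has at least $h$ zeros in its string and $2q-1\geq 3$ zeros in its tag.
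\end{proof}

\subsection{From Rounded Transportation to $t$-Closeness}
The next problem isolates the arithmetic that \textsc{$t$-Closeness} can express.

\begin{problem}[\textsc{Rounded Transportation}]
The input consists of integers $R(v)\geq 0$ for the vertices of $H'$, with the same positive total on $U'$ and on $W'$; rationals $\theta_1,\ldots,\theta_4\in(0,1]$; and integers $S_\sigma(u)\geq 0$ for $\sigma\in[4]$ and $u\in U'$. A solution assigns an integer $L_f\geq 0$ to each edge $f$ of $H'$ so that
\begin{align}
\sum_{f\ni v}L_f&=R(v) &&\text{for all } v\in U'\cup W',\label{eq:flow}\\
\sum_{f\ni u}\ceil{\theta_\sigma L_f}&\leq S_\sigma(u) &&\text{for all } u\in U' \text{ and } \sigma\in[4].\label{eq:budget}
\end{align}
An edge $f$ is called active if $L_f>0$.
\end{problem}

\begin{lemma}\label{lem:table}
From an instance of \textsc{Rounded Transportation}, one can construct a table with $m$ QIs and $s=7$, and an integer $n_0$, such that the following hold.
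\begin{enumerate}
\item[(a)] Every $t$-closeness partition costs at least $(h+2)n_0$. This cost is attained if and only if the instance has a solution.
\item[(b)] A partition that attains it has at least as many distinct patterns as some solution has active edges.
\end{enumerate}
The number of rows and the construction time are polynomial in $|E|$ and in the value of the largest integer in the instance, including the denominators of the $\theta_\sigma$.
\end{lemma}
\begin{proof}
Since $\ceil{\theta_\sigma L_f}\leq L_f$, replacing $S_\sigma(u)$ by $\min\{S_\sigma(u),R(u)\}$ does not change the solutions. So assume $S_\sigma(u)\leq R(u)$. Let $Z=\ceil{6/(t(1-t))}$, so that $5/Z<\min\{t,1-t\}$. The overall distribution of the table will be
\[
\mu_\sigma=\frac{\theta_\sigma}{Z}\quad(\sigma\in[4]),\qquad
\mu_5=1-t-\frac{1+\theta_1+\cdots+\theta_4}{Z},\qquad
\mu_6=\frac1Z,\qquad \mu_7=t.
\]
All seven entries are positive.

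We first create the \emph{core} rows. For each $u\in U'$, there are $(Z-1)R(u)$ rows with QI vector $u$. Of these, $S_\sigma(u)$ have value $\sigma$ for each $\sigma\in[4]$, and the rest have value 5. For each $w\in W'$, there are $R(w)$ rows $(w,6)$. The number of core rows is $n_0=Z\sum_{w\in W'}R(w)$.

Let $n$ be $n_0$ times the least common denominator of $\mu_1,\ldots,\mu_7$. Then each $\mu_\sigma n$ is an integer that is at least $n_0$. Add \emph{padding} rows, with the all-ones QI vector, until each value $\sigma$ occurs exactly $\mu_\sigma n$ times. This completes the table, and the size bound is clear.

The padding rows together form a group of cost 0. Its deficits sum to at most $n_0/n\leq\mu_7=t$, so it is $t$-close. In a group $G$ of core rows, the value 7 alone has deficit $t$. By Fact~\ref{fact:tv}, such a group is $t$-close if and only if
\begin{equation}\label{eq:core}
\prob(G)[\sigma]\geq\mu_\sigma\quad\text{for all }\sigma\in[6].
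\end{equation}

Suppose first that $(L_f)$ is a solution. By (\ref{eq:flow}), (\ref{eq:budget}) and $S_\sigma(u)\leq R(u)$, we can choose integers $y_{f,\sigma}$ with
\[
\ceil{\theta_\sigma L_f}\leq y_{f,\sigma}\leq L_f
\quad\text{and}\quad
\sum_{f\ni u}y_{f,\sigma}=S_\sigma(u)\qquad(\sigma\in[4],\ u\in U').
\]
For each active edge $f=uw$, form a group of size $ZL_f$. It takes $L_f$ rows $(w,6)$ and $y_{f,\sigma}$ rows $(u,\sigma)$ for each $\sigma\in[4]$, and is filled up with rows $(u,5)$. The frequency of 5 is at least $1-5/Z>1-t>\mu_5$, and the other inequalities in (\ref{eq:core}) are immediate. These groups use up the core rows exactly. With the padding group, they form a $t$-closeness partition of cost $(h+2)n_0$.

Now consider any $t$-closeness partition. By Lemma~\ref{lem:geometry}, a core row that shares a group with a padding row receives at least $h+3$ stars. A group of core rows contains the values 5 and 6, by (\ref{eq:core}). It therefore meets both $U'$ and $W'$, and its pattern has at least $h+2$ stars. Hence the cost is at least $(h+2)n_0$.

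Suppose equality holds. By Lemma~\ref{lem:geometry}, every group containing a core row then draws its rows from the two ends of a single edge of $H'$, and different edges have different patterns. Let $G_f$ be the union of the groups belonging to $f$. If it is non-empty, it satisfies (\ref{eq:core}). Let $L_f$ be its number of rows with value 6, so that $|G_f|\leq ZL_f$. Both sides of this inequality sum to $n_0$ over all $f$. Thus $|G_f|=ZL_f$ for every $f$.

It follows that $G_f$ takes $L_f$ rows from its end in $W'$ and $(Z-1)L_f$ rows from its end in $U'$. This gives (\ref{eq:flow}). For $\sigma\in[4]$, it takes at least $\ceil{\mu_\sigma ZL_f}=\ceil{\theta_\sigma L_f}$ rows with value $\sigma$, which gives (\ref{eq:budget}). So $(L_f)$ is a solution, and each of its active edges contributes a different pattern.
\end{proof}

\subsection{From Local Subset Sum to Rounded Transportation}
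We next show that four rationals suffice to impose an arbitrary linear equation at every vertex of $H$. The key is a number $\theta$ that rounds like a different fraction at each scale. The fractions below come from a continued fraction with constant partial quotients.

\begin{lemma}\label{lem:theta}
Let $\Gamma\geq 1$ and $C\geq 2$ be integers. Define $P_0=0$, $P_1=1$ and $P_{c+1}=(2\Gamma+2)P_c-P_{c-1}$. For $c\in[C]$, let $p_c=P_c-P_{c-1}$ and $r_c=p_c/P_c$, and put $\theta=r_C$. Then:
\begin{enumerate}
\item[(a)] $\gcd(p_c,P_c)=1$, $P_1<\cdots<P_C\leq(2\Gamma+2)^C$, $0<\theta<1$, and $\theta\leq r_c$.
\item[(b)] $\ceil{\theta A}=\ceil{r_cA}$ for every $c\in[C]$ and every integer $0\leq A\leq\Gamma P_c$.
\item[(c)] If $\sum_{c\in[C]}\delta_cP_c=0$ for integers $\delta_c$ with $|\delta_c|\leq\Gamma$, then all $\delta_c$ are zero.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction on $c\geq1$, we have $(2\Gamma+1)P_c\leq P_{c+1}\leq(2\Gamma+2)P_c$ and $P_c^2-P_{c-1}P_{c+1}=1$. The identity shows that $P_{c-1}$ and $P_c$ are coprime, and that $r_c-r_{c+1}=1/(P_cP_{c+1})$. This proves (a). Summing the differences, which decrease geometrically, gives
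\[
0\leq r_c-\theta\leq\frac{2}{P_cP_{c+1}}<\frac{1}{\Gamma P_c^2}.
\]
For $0\leq A\leq\Gamma P_c$ we thus have $0\leq r_cA-\theta A<1/P_c$. Since $r_cA$ is a multiple of $1/P_c$, the interval $[\theta A,r_cA)$ contains no integer. This proves (b).

Finally, $\Gamma\sum_{i<c}P_i\leq 2\Gamma P_{c-1}<P_c$. So the last non-zero term of a sum as in (c) cannot be cancelled by the earlier ones.
\end{proof}

Each vertex of $H$ will work at the scale given by a coloring $\chi:U\cup W\to[C]$. Call an edge $uw$ \emph{clean} if $w$ is the only neighbor of $u$ with color $\chi(w)$, and $u$ is the only neighbor of $w$ with color $\chi(u)$. For $F\subseteq E$, let $F(v)$ be the set of edges of $F$ at $v$.

\begin{problem}[\textsc{Local Subset Sum}]
The input consists of a coloring $\chi$ with $C\geq 2$ colors, a non-empty set $F\subseteq E$ of clean edges, positive integers $a_0(v,e)$ and $a_1(v,e)$ for all $v$ and $e\in F(v)$, and integers $b_0(v),b_1(v)\geq|F(v)|$ such that
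\begin{equation}\label{eq:b}
b_0(v)+b_1(v)=\sum_{e\in F(v)}\bigl(a_0(v,e)+a_1(v,e)\bigr).
\end{equation}
A solution is a vector $z\in\{0,1\}^F$ with $\sum_{e\in F(v)}a_{z_e}(v,e)=b_0(v)$ for every vertex $v$ of $H$. The weight of the instance is $\Gamma=\sum_v(b_0(v)+b_1(v))$.
\end{problem}

\begin{lemma}\label{lem:rounding}
From an instance of \textsc{Local Subset Sum}, one can construct an instance of \textsc{Rounded Transportation} that has a solution if and only if the original does. Its integers have $O(C\log\Gamma)$ bits, and the construction takes time polynomial in $|E|$, $C$ and $\log\Gamma$. Each of its solutions has exactly $2|F|$ active edges.
\end{lemma}
\begin{proof}
Take $P_c$, $p_c$, $r_c$ and $\theta$ from Lemma~\ref{lem:theta}. Let $X=\Gamma P_C$ and $M=2XP_C$, and set
\[
\theta_1=\frac1M,\qquad\theta_2=1-\theta,\qquad\theta_3=\frac{\theta}{M},\qquad\theta_4=\frac1{M^2}.
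\]
Every integer $L\geq 0$ can be written uniquely as $L=MB-A$ with integers $B\geq 0$ and $0\leq A<M$. Here $B=\ceil{\theta_1L}$. If $A,B\leq X$, we also have
\begin{equation}\label{eq:digits}
\ceil{\theta_2L}=(1-\theta)MB-A+\ceil{\theta A},\qquad
\ceil{\theta_3L}=\ceil{\theta B},\qquad
\ceil{\theta_4L}=\min\{L,1\}.
\end{equation}
The first identity holds because $\theta M$ is an integer. The second holds because $\theta B$ is a multiple of $1/P_C$ and $0\leq\theta A/M<1/P_C$. The third holds because $L\leq M^2$.

Thus every edge of $H'$ carries two numbers, $A$ and $B$. The end in $U'$ will force $A$ to be a multiple of its own scale, and the end in $W'$ will dictate which multiple. For $B$ the two ends exchange roles.

For $u\in U$, $w\in W$ and $i,j\in\{0,1\}$, define the targets
\begin{align*}
A(u^i)&=b_i(u)P_{\chi(u)}, & B(u^i)&=\sum_{e=uw\in F(u)}a_i(w,e)P_{\chi(w)},\\
A(w^j)&=\sum_{e=uw\in F(w)}a_j(u,e)P_{\chi(u)}, & B(w^j)&=b_j(w)P_{\chi(w)}.
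\end{align*}
By (\ref{eq:b}), the targets $A(\cdot)$ have the same total on $U'$ as on $W'$, and this total is at most $X$. The same is true of $B(\cdot)$. Put $R(v)=MB(v)-A(v)$ for every vertex $v$ of $H'$, and
\begin{align*}
S_1(u^i)&=B(u^i), & S_2(u^i)&=(1-\theta)MB(u^i)-A(u^i)+b_i(u)p_{\chi(u)},\\
S_3(u^i)&=\sum_{e=uw\in F(u)}a_i(w,e)p_{\chi(w)}, & S_4(u^i)&=|F(u)|.
\end{align*}
If $F(v)$ is empty, then $R(v^i)=0$. Otherwise $B(v^i)\geq 1$ and $A(v^i)<M$, so $R(v^i)>0$. Moreover $S_2(u^i)\geq(1-\theta)R(u^i)\geq 0$, because $r_{\chi(u)}\geq\theta$. Hence the instance is valid. Its size is as claimed by Lemma~\ref{lem:theta}(a).

Suppose first that $z$ solves \textsc{Local Subset Sum}. For $e=uw\in F$ and each of the two copies $f=e^{ij}$ with $i\oplus j=z_e$, let
\[
A_f=a_j(u,e)P_{\chi(u)},\qquad B_f=a_i(w,e)P_{\chi(w)},\qquad L_f=MB_f-A_f>0.
\]
On all other edges let $A_f=B_f=L_f=0$. By (\ref{eq:b}), we have $\sum_{e\in F(v)}a_{i\oplus z_e}(v,e)=b_i(v)$ for both values of $i$. So at every vertex of $H'$ the numbers $A_f$ and $B_f$ sum to their targets. This gives (\ref{eq:flow}), and also (\ref{eq:budget}) for $\sigma=1$. On an active edge, Lemma~\ref{lem:theta}(b) gives $\ceil{\theta A_f}=a_j(u,e)p_{\chi(u)}$ and $\ceil{\theta B_f}=a_i(w,e)p_{\chi(w)}$. By (\ref{eq:digits}), the remaining inequalities (\ref{eq:budget}) hold with equality.

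Conversely, let $(L_f)$ be any solution of \textsc{Rounded Transportation}, and write $L_f=MB_f-A_f$ as above. We recover $z$ in four steps.

\textbf{Step 1: the targets are met.} For every vertex $v$ of $H'$, Equation (\ref{eq:flow}) reads
\begin{equation}\label{eq:carry}
\sum_{f\ni v}A_f=A(v)-M\Bigl(B(v)-\sum_{f\ni v}B_f\Bigr).
\end{equation}
Let $v\in U'$. The integer in parentheses is non-negative by (\ref{eq:budget}) for $\sigma=1$. It cannot be positive, as $A(v)<M$ and the left side is non-negative. So both targets are met at $v$. In particular, the sum of all $A_f$ is at most $X$.

Now let $v\in W'$. Both $\sum_{f\ni v}A_f$ and $A(v)$ lie in $[0,X]$, and $X<M$. So (\ref{eq:carry}) shows that both targets are met here too. Consequently $A_f,B_f\leq X$, and (\ref{eq:digits}) applies to every edge.

\textbf{Step 2: divisibility.} For an edge $f=u^iw^j$, write $u(f)=u$ and $w(f)=w$. By Step 1, we have $A_f\leq A(u^i)\leq\Gamma P_{\chi(u)}$ and $B_f\leq B(w^j)\leq\Gamma P_{\chi(w)}$. Lemma~\ref{lem:theta}(b) gives
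\[
\ceil{\theta A_f}=\ceil{r_{\chi(u(f))}A_f}\quad\text{and}\quad\ceil{\theta B_f}=\ceil{r_{\chi(w(f))}B_f}.
\]
Inequality (\ref{eq:budget}) for $\sigma=2$ now becomes
\[
\sum_{f\ni u^i}\ceil{r_{\chi(u)}A_f}\leq b_i(u)p_{\chi(u)}=\sum_{f\ni u^i}r_{\chi(u)}A_f.
\]
Summing (\ref{eq:budget}) for $\sigma=3$ over all of $U'$, and using (\ref{eq:b}), gives
\[
\sum_f\ceil{r_{\chi(w(f))}B_f}\leq\sum_{w\in W}\bigl(b_0(w)+b_1(w)\bigr)p_{\chi(w)}=\sum_f r_{\chi(w(f))}B_f.
\]
So every number being rounded in these two inequalities is already an integer. Since $\gcd(p_c,P_c)=1$, there are integers $\alpha_f,\beta_f\geq 0$ with $A_f=\alpha_fP_{\chi(u(f))}$ and $B_f=\beta_fP_{\chi(w(f))}$. By Step 1,
\begin{equation}\label{eq:own}
\sum_{f\ni u^i}\alpha_f=b_i(u)\quad\text{and}\quad\sum_{f\ni w^j}\beta_f=b_j(w).
\end{equation}
In particular, $\sum_f\alpha_f\leq\Gamma$ and $\sum_f\beta_f\leq\Gamma$.

\textbf{Step 3: separating the scales.} Both sides of the equation $\sum_{f\ni u^i}B_f=B(u^i)$ are now combinations of $P_1,\ldots,P_C$ with integer coefficients in $[0,\Gamma]$. By Lemma~\ref{lem:theta}(c), the coefficients agree. The same holds for the equation $\sum_{f\ni w^j}A_f=A(w^j)$. Let $e=uw\in F$. Since $e$ is clean, comparing the coefficients of $P_{\chi(w)}$ in the first equation and of $P_{\chi(u)}$ in the second gives
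\begin{equation}\label{eq:other}
\beta_{e^{i0}}+\beta_{e^{i1}}=a_i(w,e)>0\quad\text{and}\quad\alpha_{e^{0j}}+\alpha_{e^{1j}}=a_j(u,e)>0.
\end{equation}

\textbf{Step 4: reading off the solution.} An inactive edge has $\alpha_f=\beta_f=0$. So by (\ref{eq:other}), for every $e=uw\in F$, each of $u^0,u^1,w^0,w^1$ lies on an active copy of $e$. By (\ref{eq:budget}) for $\sigma=4$, there are at most $|F(u)|$ active edges at $u^i$. Hence $u^i$ lies on exactly one active copy of each $e\in F(u)$, and on no other active edge. This shows that there are exactly $2|F|$ active edges.

The two active copies of $e$ cover all four copies of its ends. They are therefore the edges $e^{ij}$ with $i\oplus j=z_e$, for some $z_e\in\{0,1\}$. By (\ref{eq:other}), the active copy at $u^0$ has $\alpha_f=a_{z_e}(u,e)$, and the active copy at $w^0$ has $\beta_f=a_{z_e}(w,e)$. Now (\ref{eq:own}) with $i=j=0$ says that $z$ solves \textsc{Local Subset Sum}.
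\end{proof}

\subsection{From Exact-One to Local Subset Sum}
The last reduction lays out each variable along paths in $H$. A small fraction of the paths may collide or use edges that are not clean. We deal with the affected variables by trying all their values.

\begin{lemma}\label{lem:routing}
Consider an instance of \textsc{Exact-One} with $N$ variables, where $N$ is large enough. Let $h$ be the least positive integer for which $|E|\geq h^3N$. In time $2^{O(N/h)}$, one can construct a list of $2^{O(N/h)}$ instances of \textsc{Local Subset Sum}, each with $C=h^2\Delta$ and $\Gamma=2^{O(\Delta)}$, such that the given instance is satisfiable if and only if some instance in the list has a solution.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:graph}(a), we have $h=\Theta(\log N)$. Choose, independently and uniformly at random, a vertex $\rho(x)\in W$ for each variable $x$, a vertex $\rho(\kappa)\in U$ for each constraint $\kappa$, and a color $\chi(v)\in[C]$ for each vertex $v$. Then, independently for each pair $x\in\kappa$, choose a uniformly random shortest path $Q_{x,\kappa}$ from $\rho(x)$ to $\rho(\kappa)$. There are at most $3N$ paths, and each has between 1 and $\ell$ edges.

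We count two kinds of \emph{conflicts}.
\begin{itemize}
\item Two paths belonging to different variables, together with an edge that they share.
\item A path, together with an ordered pair $(v,v')$ forming one of its edges and a neighbor $v''\neq v'$ of $v$ with $\chi(v'')=\chi(v')$.
\end{itemize}
The distribution of each path is invariant under $\mathcal{G}$. By Lemma~\ref{lem:graph}(c), the path contains any given edge with probability at most $\ell/|E|$. Two paths with different variables and different constraints are independent, so they share at most $\ell^2/|E|$ edges in expectation.

At most $3N$ pairs of paths have the same constraint $\kappa$. Conditioned on $\rho(\kappa)=u$, two such paths are independent, and their distributions are invariant under the stabilizer of $u$. By Lemma~\ref{lem:graph}(c), each contains any given edge with conditional probability at most $\ell/\binom{2h}{h}$. So they share at most $\ell^2/\binom{2h}{h}$ edges in expectation.

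The colors are independent of the paths. Since $\ell=O(h)$, the expected total number of conflicts is at most
\[
(3N)^2\frac{\ell^2}{|E|}+3N\frac{\ell^2}{\binom{2h}{h}}+3N\cdot 2\ell\cdot\frac{\Delta}{C}=O(N/h).
\]
We find an outcome with at most this many conflicts by the method of conditional expectations, fixing first the vertices $\rho(\cdot)$, then the paths, and then the colors. There are $2^{O(h)}$ choices, each with at most $2^{O(h^2)}$ options. The number of conflicts is a sum of $2^{O(h)}$ indicators, each involving at most six choices. So this takes deterministic time $2^{O(h^2)}$.

Call a variable \emph{bad} if one of its paths is involved in a conflict, and \emph{good} otherwise. There are $O(N/h)$ bad variables, so good ones exist. For a good variable $x$, let $T_x$ be the union of its paths. The graphs $T_x$ are connected and pairwise edge-disjoint, and all their edges are clean. Let $F$ be the set of these edges.

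Now fix an assignment to the bad variables, and discard it if it violates a constraint that has only bad variables. Otherwise impose the following equations on $z\in\{0,1\}^F$.
\begin{itemize}
\item For each vertex $v$ and good variable $x$, list the edges of $T_x$ at $v$. Place at $v$ the equation $z_e=z_{e'}$ for every two consecutive edges $e,e'$ in the list.
\item For each constraint $\kappa$ that has a good variable, place one equation at $\rho(\kappa)$. It says that the values $z_e$ on the last edges of the paths $Q_{x,\kappa}$ with $x$ good, plus the number of true bad variables in $\kappa$, sum to 1.
\end{itemize}
The first family says exactly that $z$ is constant on each $T_x$. Hence the system is solvable if and only if the assignment extends to a satisfying one.

At most $\Delta$ good variables have an edge at $v$, so at most $4\Delta$ equations are placed at $v$. They involve only edges of $F(v)$, and their coefficients lie in $\{-1,0,1\}$. For every $z\in\{0,1\}^F$, the two sides of each equation differ by at most 2. Multiply the equations at $v$ by $1,3,9,\ldots$ and add them. This gives a single equation
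\[
\sum_{e\in F(v)}\gamma(v,e)z_e=\gamma(v),\qquad\text{with }|\gamma(v,e)|<3^{4\Delta}.
\]
It is equivalent to the equations at $v$: if it holds, the error in the first violated equation would have to be divisible by 3.

Finally, put $a_0(v,e)=3^{4\Delta}$, $a_1(v,e)=3^{4\Delta}+\gamma(v,e)$ and $b_0(v)=3^{4\Delta}|F(v)|+\gamma(v)$, and define $b_1(v)$ by (\ref{eq:b}). If some $b_i(v)$ is less than $|F(v)|$, the equation at $v$ has no solution, and we discard the assignment. Otherwise we add the resulting instance to the list. Its weight is at most $6|E|\cdot 3^{4\Delta}=2^{O(\Delta)}$.
\end{proof}

\subsection{Proofs of the Two Theorems}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that such an algorithm exists. Given an instance of \textsc{Exact-One} with $N$ variables, apply Lemma~\ref{lem:routing}. Then apply Lemmas~\ref{lem:rounding} and \ref{lem:table} to each instance in the list. We obtain $2^{O(N/h)}=2^{o(N)}$ tables whose optimal costs determine the answer.

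By Lemma~\ref{lem:graph}(a) and the minimality of $h$,
\[
N=\Theta\!\left(\frac{(q+1)^{(q+1)h}}{h^{q/2+3}}\right)=\Omega\!\left(\frac{27^h}{h^{q/2+3}}\right).
\]
The number $n$ of rows of each table satisfies
\[
\log n=O(\log|E|+C\log\Gamma)=O(h^2\Delta^2)=O(h^2\,16^h)=o(N).
\]
So each table can be written out in time $2^{o(N)}$. It has $m=(q+1)h+2q$ QIs, and hence
\[
\frac{(q+1)^m}{m^{q+3}}=O\!\left(\frac{N}{h^{q/2}}\right)=o(N).
\]
The supposed algorithm therefore handles each table in time $2^{o(N)}$. Altogether we have solved \textsc{Exact-One} in time $2^{o(N)}$, which by Fact~\ref{fact:eth} contradicts ETH.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $h$ be the largest integer with $(q+1)h+2q\leq m$. Give all vertices of $H$ different colors, so that every edge is clean. Take $F=E$, let all $a_i(v,e)$ equal 1, and let $b_0(v)=b_1(v)=|F(v)|$. Every $z$ solves this instance of \textsc{Local Subset Sum}.

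Apply Lemmas~\ref{lem:rounding} and \ref{lem:table}, and append at most $q$ constant columns to obtain exactly $m$ QIs. The optimal cost is $(h+2)n_0$ by Lemma~\ref{lem:table}(a). By Lemma~\ref{lem:table}(b) and the last assertion of Lemma~\ref{lem:rounding}, every optimal partition has at least $2|E|=\Omega((q+1)^m/m^{q/2})$ distinct patterns.
\end{proof}

\section{A Matching Fixed-Parameter Algorithm}\label{sec:upper}
The program of Liang and Yuan has an integer variable for each row type and each pattern covering it. To reach base $q+1$, it is enough to record how many rows of each sensitive value a pattern receives.

\begin{theorem}\label{thm:upper}
For every metric and every $t$, \textsc{$t$-Closeness} can be solved in time $2^{O(gs\log(gs))}|I|^{O(1)}$, where $g=(q+1)^m$. For fixed $q$ and $s$, this is $2^{O(m(q+1)^m)}|I|^{O(1)}$.
\end{theorem}
\begin{proof}
We describe an integer program for an arbitrary set $\Pi$ of $g$ patterns, since it will be used again in Section~\ref{sec:zero}. There is an integer variable $y(\pi,\sigma)\geq 0$ for each $\pi\in\Pi$ and $\sigma\in[s]$. Write $y(\pi)=\sum_\sigma y(\pi,\sigma)$. We minimize the sum over $\pi$ of $y(\pi)$ times the number of stars in $\pi$.

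Let $n(v,\sigma)$ be the multiplicity of the row $(v,\sigma)$. For every $\sigma$, we require $\sum_\pi y(\pi,\sigma)=\sum_v n(v,\sigma)$ and
\[
\sum_{v\in J}n(v,\sigma)\leq\sum_{\pi\text{ covers some }v\in J}y(\pi,\sigma)\qquad\text{for all }J\subseteq\Lambda^m.
\]
By Hall's theorem, these conditions hold exactly when the rows can be assigned to covering patterns with the prescribed counts. Such an assignment can then be found by bipartite matching.

For every $\pi\in\Pi$ and every vertex $\varphi$ of $\Phi$, we also require
\begin{equation}\label{eq:ipclose}
\sum_\sigma\varphi(\sigma)\bigl(y(\pi,\sigma)-\mu_\sigma y(\pi)\bigr)\leq t\,y(\pi).
\end{equation}
By (\ref{eq:dual}), this says that the set of rows assigned to $\pi$ is empty or $t$-close.

Thus a feasible solution gives a $t$-closeness partition whose cost is at most the objective value. Conversely, take a $t$-closeness partition whose patterns lie in $\Pi$, and add up the counts of groups with equal patterns. Since (\ref{eq:ipclose}) is linear and homogeneous, this gives a feasible solution of the same cost.

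The polytope $\Phi$ has at most $s^{2s}$ vertices, which can be listed by trying all sets of $s-1$ tight inequalities. So the program has $gs$ variables and $O(s2^{q^m}+gs^{2s})$ constraints. Kannan's theorem \cite{Kannan} states that an integer program with $\nu$ variables and encoding length $L$ can be solved in time $\nu^{O(\nu)}L^{O(1)}$. Our program is therefore solved in time
\begin{equation}\label{eq:time}
2^{O(gs\log(gs)+q^m)}|I|^{O(1)}.
\end{equation}
The theorem follows by taking $\Pi$ to be the set of all patterns.
\end{proof}

Theorems~\ref{thm:main} and \ref{thm:upper} together give the following.
\begin{corollary}
Assume ETH, and fix $q\geq 2$, $s\geq 7$ and a rational $t\in(0,1)$. Then \textsc{$t$-Closeness} with $q$ QI symbols and at most $s$ sensitive values can be solved in time $2^{\beta^m m^{O(1)}}|I|^{O(1)}$ if and only if $\beta\geq q+1$.
\end{corollary}

\section{Algorithms for $k$-Anonymity and $0$-Closeness}\label{sec:zero}
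We now show that neither lower bound extends to \textsc{$k$-Anonymity} or to $t=0$. The reason is that few groups always suffice for these problems.

\begin{lemma}\label{lem:few}
Suppose that a table has $D$ distinct QI vectors. Then it has an optimal $k$-anonymous partition with at most $2D$ groups, and an optimal $0$-closeness partition with $O(sD\log(2sD))$ groups.
\end{lemma}
\begin{proof}
For either problem, take an optimal partition with as few groups as possible. For each $\sigma$, the rows with value $\sigma$ define an integer flow from the QI vectors to the groups. By pushing flow around cycles in its support, we can turn the support into a forest. This keeps the count of every sensitive value in every group and creates no new star. So the partition remains optimal and has the same number of groups.

In each of the $s$ forests, fewer than $D$ groups have degree two or more. Call a group \emph{pure} if any two of its rows with the same sensitive value are identical. Then all but fewer than $sD$ groups are pure.

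For \textsc{$k$-Anonymity} we have $s=1$. Two pure groups with the same QI vector could be merged at no cost, so there are at most $D$ pure groups.

For \textsc{$0$-Closeness}, let $(a_\sigma)$ be the smallest positive multiple of $\mu$ that is an integer vector. A pure group $G$ selects one row type for each $\sigma$ with $a_\sigma>0$, and contains $z_Ga_\sigma$ copies of it, for some integer $z_G\geq 1$. Its cost is proportional to $z_G$. Let $\mathbf{1}_G\in\{0,1\}^{sD}$ indicate the selected row types.

We now use the exchange argument of \cite{ES}. Suppose that there are $g$ pure groups and $2^g>(g+1)^{sD}$. Then two different families of pure groups have the same sum of vectors $\mathbf{1}_G$. After removing their common members, the families are disjoint and non-empty. Increasing every $z_G$ in one family by 1 and decreasing every $z_G$ in the other by 1 gives another $0$-closeness partition. In one of the two directions the cost does not increase. Repeating this move until some $z_G$ becomes zero contradicts the minimality of the number of groups. Hence $2^g\leq(g+1)^{sD}$, and so $g=O(sD\log(2sD))$.
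\end{proof}

\begin{theorem}\label{thm:zero}
For fixed $q$, \textsc{$k$-Anonymity} can be solved in time $2^{O(mq^m)}|I|^{O(1)}$ for all $k$. For fixed $q$ and $s$, \textsc{$0$-Closeness} can be solved in time $2^{O(m^2q^m)}|I|^{O(1)}$.
\end{theorem}
\begin{proof}
Since $D\leq q^m$, Lemma~\ref{lem:few} gives an optimal partition with at most $g$ patterns, where $g=2q^m$ for the first problem and $g=O(mq^m)$ for the second. Try all $2^{O(gm)}$ sets $\Pi$ of at most $g$ patterns. For each of them, solve the program of Section~\ref{sec:upper}, and keep the best partition found. For \textsc{$k$-Anonymity}, replace (\ref{eq:ipclose}) by $y(\pi)\geq k$. The running times follow from (\ref{eq:time}).
\end{proof}

\section{Conclusions}\label{sec:conclu}
Under ETH, we have determined how far the base of the fixed-parameter algorithm of Liang and Yuan can be lowered, for fixed $q$, fixed $s\geq 7$ and rational $t\in(0,1)$. It can be reduced from $2q$ to $q+1$ and no further. The suppression symbol thus counts as a full extra letter of the alphabet, which it does not for $k$-anonymity or for $0$-closeness.

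Our construction uses seven sensitive values, and we do not know the optimal base for $2\leq s\leq 6$. The case of a binary sensitive attribute seems the most interesting. A factor polynomial in $m$ also remains between the exponents in Theorems~\ref{thm:main} and \ref{thm:upper}. Finally, our lower bound keeps the alphabet fixed, and it would be useful to have matching bounds when $m$ is fixed and $q$ grows.

\begin{thebibliography}{99}
\bibitem{BW} J.~Blocki and R.~Williams. Resolving the complexity of some data privacy problems. In \emph{ICALP}, 2010. arXiv:1004.3811.

\bibitem{BDDP} P.~Bonizzoni, G.~Della~Vedova, R.~Dondi, and Y.~Pirola. Parameterized complexity of $k$-anonymity: hardness and tractability. \emph{J. Comb. Optim.}, 26, 2013. Preprint, with S.~Beretta: arXiv:0910.3148.

\bibitem{BNNP} R.~Bredereck, A.~Nichterlein, R.~Niedermeier, and G.~Philip. The effect of homogeneity on the computational complexity of combinatorial data anonymization. \emph{Data Min. Knowl. Discov.}, 28, 2014.

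\bibitem{ER} F.~Eisenbrand and T.~Rothvoss. New hardness results for Diophantine approximation. In \emph{APPROX}, 2009.

\bibitem{ES} F.~Eisenbrand and G.~Shmonin. Carath\'eodory bounds for integer cones. \emph{Oper. Res. Lett.}, 34(5):564--568, 2006.

\bibitem{GR} M.~X. Goemans and T.~Rothvoss. Polynomiality for bin packing with a constant number of item types. \emph{J. ACM}, 67(6), 2020.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4):512--530, 2001.

\bibitem{JOP} K.~Jansen, F.~Ohnesorge, and L.~Pirotton. A tight double-exponentially lower bound for high-multiplicity bin packing. arXiv:2512.02691, 2025.

\bibitem{JOPT} K.~Jansen, F.~Ohnesorge, L.~Pirotton, and M.~Tutas. The support of bin packing is exponential. arXiv:2512.02758, 2025.

\bibitem{Kannan} R.~Kannan. Minkowski's convex body theorem and integer programming. \emph{Math. Oper. Res.}, 12(3):415--440, 1987.

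\bibitem{KLMPS} {\L}.~Kowalik, A.~Lassota, K.~Majewski, M.~Pilipczuk, and M.~Soko{\l}owski. Detecting points in integer cones of polytopes is double-exponentially hard. In \emph{SOSA}, 2024. arXiv:2307.00406.

\bibitem{Lagarias} J.~C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. \emph{SIAM J. Comput.}, 14(1):196--209, 1985.

\bibitem{LLV} N.~Li, T.~Li, and S.~Venkatasubramanian. $t$-Closeness: privacy beyond $k$-anonymity and $l$-diversity. In \emph{ICDE}, pages 106--115, 2007.

\bibitem{LY} H.~Liang and H.~Yuan. On the complexity of $t$-closeness anonymization and related problems. In \emph{DASFAA}, 2013. arXiv:1301.1751.

\bibitem{Marx} D.~Marx. Can you beat treewidth? \emph{Theory Comput.}, 6:85--112, 2010.

\bibitem{MW} A.~Meyerson and R.~Williams. On the complexity of optimal $k$-anonymity. In \emph{PODS}, 2004.

\bibitem{Sweeney} L.~Sweeney. $k$-Anonymity: a model for protecting privacy. \emph{Int. J. Uncertain. Fuzziness Knowl.-Based Syst.}, 10(5):557--570, 2002.

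\bibitem{Valiant} L.~G. Valiant. A scheme for fast parallel communication. \emph{SIAM J. Comput.}, 11(2):350--361, 1982.
\end{thebibliography}

\end{document}
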